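\documentclass{article}
\usepackage{times,amsmath,amssymb,amsthm}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem*{averaging}{Averaging Theorem}

\newcommand{\half}{\frac{1}{2}}
\newcommand{\eps}{\varepsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\avg}[1]{\left\langle #1\right\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}

\title{Convergence of gradient descent-ascent with strong random coupling when friction is positive only on average}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Gradient descent-ascent can be viewed as Newtonian motion under a potential force, a magnetic force, and a residual force. Seung proved convergence when the residual force is frictional everywhere. This requires the payoff to be convex in the descent variables or concave in the ascent variables, and he asked what can be proven when it is neither. Here the payoff is a smooth base function of $n$ descent and $n$ ascent variables, plus a bilinear coupling with random singular vectors and widely spread singular values. A sufficiently strong Gaussian matrix is an example. It is shown that Seung's condition then has to hold only for the rotational average of the base function. With high probability in large dimension, every trajectory confined to a given ball approaches the set of steady states. The required coupling strength depends on derivative bounds in the ball and on the margin in the condition, but not on $n$. The payoff need not be convex or concave in either group of variables, and there may be several steady states. If all singular values are large as well, it is enough to compare the mean eigenvalues of the two Hessians, and convergence is exponential. The proofs rest on an equidistribution theorem for the magnetic motion that holds for all initial conditions at once.
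\end{abstract}

Consider gradient descent-ascent
\begin{equation}\label{eq:GDA}
\dot x=-S_x,\qquad \dot y=S_y
\end{equation}
on a payoff function of the form
\begin{equation}\label{eq:Payoff}
S(x,y)=P(x,y)+x^TBy,\qquad x,y\in\R^n .
\end{equation}
Subscripts denote gradients and Hessians. The function $P$, assumed twice continuously differentiable, will be called the {\em base payoff}. The matrix $B$ will be called the {\em coupling}.

Seung \cite{seung} showed that bounded trajectories approach steady states if a fixed number separates the eigenvalues of $S_{xx}$, which lie above it everywhere, from those of $S_{yy}$, which lie below it everywhere. He regarded Eq.\ \eqref{eq:GDA} as a Newtonian system, in which this hypothesis makes friction positive at every position and in every direction. A payoff that satisfies the hypothesis must be convex in $x$ or concave in $y$. His paper ends by asking for general convergence results when it is neither.

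The coupling does not appear in Seung's hypothesis, because it acts as a magnetic force and does no work. For $n=1$ it cannot make up for missing friction. For example, the nonzero trajectories of
\begin{equation}\label{eq:Center}
S=-x^2/2+\sigma xy-y^2/2
\end{equation}
are periodic for every $\sigma>1$, however large. In many dimensions, though, a magnetic force also stirs. It can carry the system through many positions and directions before the friction has had time to act. One might hope that only the average friction matters.

The difficulty is that a convergence theorem must cover every trajectory. A single orbit that keeps to places where the friction is negative could be an attracting limit cycle. This paper shows that, for a strong and randomly oriented coupling with widely spread singular values, there is with high probability no such orbit. Seung's hypothesis can therefore be imposed on the rotational average of $P$, which depends only on $|x|$ and $|y|$. The rest of $P$ is arbitrary, apart from derivative bounds. This answers his question for typical strongly coupled payoffs. It does not answer it for every coupling, and examples will show that neither the random orientation nor the spread can simply be dropped.

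\section{Strong coupling in applications}
The effect of strong antisymmetric interactions has been studied in several fields.

\subsection{Game theory and optimization}
Outside the convex-concave case of Kose and Uzawa \cite{kose,uzawa}, global theorems for gradient descent-ascent usually assume that one player faces an easy problem and moves faster than the other. The easy problem may be concave \cite{lin}, or satisfy a Polyak-{\L}ojasiewicz inequality \cite{yang,doan}. At equal speeds, such inequalities do not suffice \cite{mourrat}. Strong coupling is known to give global convergence for other algorithms, such as the proximal point method \cite{grimmer} and gradient descent on the squared gradient norm \cite{abernethy}. Those algorithms turn rotation into damping, which Eq.\ \eqref{eq:GDA} does not do.

The closest earlier work is by Wang and Chizat \cite{wang}. They linearized at a local Nash equilibrium, drew the singular vectors of the coupling at random, and expanded the eigenvalues in the limit of dominant coupling. They found that the leading term of the convergence rate is typically governed by the mean curvature. The random model used here is theirs. Their result is local, and their expansion is taken in fixed dimension.

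\subsection{Neural networks}
In a network of two populations with reciprocal connections of opposite sign, $B$ is the matrix of connections between the populations \cite{seung98}. A neuron with strong self-excitation is a source of negative friction, and a single such neuron can violate a hypothesis on extremal eigenvalues. For the network in Section \ref{sec:Examples}, the theorems below involve only population averages.

\subsection{Population biology and control}
Random predator-prey interactions are known to favor linear stability \cite{allesina,cure}. In control theory, a linear system with negative trace can be stabilized by adding a suitably designed antisymmetric matrix \cite{crauel}. The results below are nonlinear and global counterparts of these facts, for systems of the form \eqref{eq:GDA}.

\section{Informal summary of convergence results}
Fix a ball in which the derivatives of $P$ are controlled. Theorem \ref{thm:Main} makes two further assumptions.
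\begin{quote}
1. The rotational average of $P$ is globally less convex in $y$ than in $x$.
\end{quote}
\begin{quote}
2. The singular vectors of $B$ are uniformly random, and its singular values are spread over a range much wider than the curvature of $P$.
\end{quote}
The conclusion is that, with high probability, all trajectories that stay in the ball approach steady states. The coupling may be singular, and no separation of time scales is used. The same conclusion holds for the discrete algorithm with small steps. Theorem \ref{thm:Trace} supposes in addition that all singular values are large, and weakens Assumption 1 to
\begin{quote}
3. For the rotational average of $P$, the mean eigenvalue of the Hessian in $y$ is globally less than the mean eigenvalue of the Hessian in $x$.
\end{quote}
The ball then contains just one steady state, which attracts the concentric ball of half the radius at an exponential rate.

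Both theorems follow from an Averaging Theorem, which is stated in Section \ref{sec:Averages} and proven in Section \ref{sec:Proof}. It is related to von Neumann's quantum ergodic theorem \cite{neumann}, in which a typical Hamiltonian brings every initial state to equilibrium. Goldstein, Hara, and Tasaki \cite{goldstein} proved a short-time version for the expectation of a projection. That observable is quadratic in the state, so the problem reduces to bounding an eigenvalue. Here arbitrary Lipschitz observables must be treated.

\section{Newtonian dynamics in a strong magnetic field}
Write $z=(x,y)$ and
\[
\eta=\begin{pmatrix}I&0\\0&-I\end{pmatrix},\qquad
J=\begin{pmatrix}0&-B\\B^T&0\end{pmatrix}.
\]
The position $z$ and the velocity $w=\dot z$ obey
\begin{equation}\label{eq:Newton}
\dot z=X(z):=Jz-\eta P_z(z),\qquad \dot w=Jw-\eta P_{zz}(z)w .
\end{equation}
For a real parameter $r$, Seung's energy is\footnote{Combinations of a potential and its squared gradient were used earlier in circuit theory by Brayton and Moser \cite{brayton}.}
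\begin{equation}\label{eq:Energy}
L=\half|S_z|^2-rS .
\end{equation}
Since $|S_z|=|w|$ and $\dot S=-w^T\eta w$, its time derivative is
\begin{equation}\label{eq:Friction}
\dot L=-w^TK(z)w,\qquad
K=\begin{pmatrix}P_{xx}-rI&0\\0&rI-P_{yy}\end{pmatrix}.
\end{equation}
The matrix $K$ will be called the {\em friction matrix}. Seung's hypothesis makes it positive definite. Here it may be indefinite at every point, so $L$ need not be monotone.

The terms containing $J$ are due to the magnetic force. By themselves they generate the {\em free orbits} $e^{tJ}z_0$. The maps $e^{tJ}$ are orthogonal, and their frequencies are the singular values of $B$. If these are widely spread, there is a time $\tau$ with two properties. It is short enough that $z$ and $w$ stay near free orbits, and long enough that the different frequencies drift out of phase. It will be shown that $L$ decreases over every interval of length $\tau$, except at steady states.

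\section{Rotational averages}\label{sec:Averages}
Let $U$ and $V$ be independent and Haar distributed on $SO(n)$, and put $O=\diag(U,V)$. The {\em rotational average} of $P$ is
\[
\bar P(z)=\E\,P(Oz).
\]
This is the mean of $P$ over the product of the spheres of radii $|x|$ and $|y|$. Its friction matrix $\bar K$ satisfies
\begin{equation}\label{eq:Kbar}
w^T\bar K(z)w=\E\,(Ow)^TK(Oz)(Ow).
\end{equation}

Fix a ball $D=\{|z|\le R\}$. Following \cite{seung}, $\lambda_{inf}$ and $\lambda_{sup}$ denote the infimum of the smallest eigenvalue and the supremum of the largest, here taken over $D$. The base payoff is {\em $\ell$-regular} on $D$ if
\begin{itemize}
\item[(R1)] $|P_z|\le \ell R$ and $\|P_{zz}\|\le\ell$ on $D$, where $\|\cdot\|$ is the operator norm;
\item[(R2)] for at least half of the unit vectors $u\in\R^n$, in surface measure, the function $z\mapsto u^TP_{xx}(z)u$ is $(\ell/R)$-Lipschitz on $D$, and likewise for $P_{yy}$.
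\end{itemize}
Condition (R2) holds if the Hessian is $(\ell/R)$-Lipschitz. It is stated for half of the directions so that it also covers sums of functions of single coordinates, with $R$ of order $\sqrt n$ and $\ell$ independent of $n$.

The coupling is {\em randomly oriented} if $B=UB_0V^T$ for a fixed matrix $B_0$. The base payoff and the ball are fixed before $U$ and $V$ are drawn. The coupling is {\em $\eps$-spread} if
\begin{equation}\label{eq:Spread}
\text{no interval of length $\ell/\eps$ contains more than $\eps^5n$ singular values,}
\end{equation}
counted with multiplicity. This implies $n\ge\eps^{-5}$. Two families of examples will be used.
\begin{itemize}
\item An {\em evenly spaced} coupling of strength $\beta$ has singular values $\beta(1+j/n)$, $j=1,\ldots,n$. It is $\eps$-spread if $\beta\ge2\ell\eps^{-6}$ and $n\ge2\eps^{-5}$.
\item A {\em Gaussian} coupling of strength $\beta$ has independent $N(0,\beta^2/n)$ entries. The empirical distribution of the singular values of $B/\beta$ tends to the quarter-circle law on $[0,2]$, whose density is at most $2/\pi$ \cite{marchenko}. Hence $B$ is $\eps$-spread with probability tending to one if $\beta\ge\ell\eps^{-6}$.
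\end{itemize}

From now on $c\le10^{-3}$ is a sufficiently small absolute positive constant, $\tau=\eps/\ell$, and $\avg{\cdot}$ denotes the time average over $[0,\tau]$.

\begin{averaging}
Let $P$ be $\ell$-regular on $D$, and fix $|r|\le\ell$. Let $B$ be randomly oriented and $\eps$-spread, with $0<\eps\le c$. The following holds with probability at least $1-e^{-c\eps^2n}$. For all free orbits $\hat z(t)=e^{tJ}z_0$ and $\hat w(t)=e^{tJ}w_0$ with $z_0\in D$ and $|w_0|\le1$, and all continuous paths on $[0,\tau]$ with
\[
z(t)\in D,\qquad |z(t)-\hat z(t)|\le2\eps R,\qquad |w(t)-\hat w(t)|\le2\eps,
\]
one has
\begin{equation}\label{eq:Averaging}
\avg{w^TK(z)w}\ \ge\ \avg{\hat w^T\bar K(\hat z)\hat w}-100\,\eps\ell .
\end{equation}
The bound on $|P_z|$ in (R1) is not needed for this statement.
\end{averaging}

Replacing $P$ by $P(Rz)/(\ell R^2)$, $B$ by $B/\ell$, and $t$ by $\ell t$ reduces the theorems to the case $\ell=R=1$, where $\tau=\eps$. They will be proven in these {\em normalized units}.

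\section{Convergence of bounded trajectories}
The main result is Seung's criterion with the payoff replaced by its rotational average.

\begin{theorem}\label{thm:Main}
Let $P$ be $\ell$-regular on $D$, and suppose that
\begin{equation}\label{eq:Condition}
\lambda_{sup}(\bar P_{yy})+\mu\ \le\ r\ \le\ \lambda_{inf}(\bar P_{xx})-\mu
\end{equation}
for some $r$ and some $\mu>0$. Let $B$ be randomly oriented and $\eps$-spread, with $0<\eps\le c\mu/\ell$. Then, with probability at least $1-e^{-c\eps^2n}$, every trajectory of \eqref{eq:GDA} that stays in $D$ for $t\ge0$ satisfies
\begin{equation}\label{eq:Decrease}
L(z(t+\tau))\ \le\ L(z(t))-\frac{\mu}{2}\int_t^{t+\tau}|S_z(z(s))|^2\,ds\qquad(t\ge0)
\end{equation}
and approaches the set of steady states. It converges to a single steady state if the steady states are isolated, or if $P$ is real analytic.
\end{theorem}

By Eq.\ \eqref{eq:Kbar}, Seung's condition on $P$ implies condition \eqref{eq:Condition}. The converse is far from true. For instance, every odd function has rotational average zero. An arbitrary odd function can therefore be added to $P$, at the sole cost of increasing $\ell$ and hence the required coupling strength.

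\begin{proof}
Use normalized units. Condition \eqref{eq:Condition} gives $|r|\le1$, $\mu\le1$, and $\bar K\succeq\mu I$ on $D$. Assume the event of the Averaging Theorem. Put $\Lambda=\|B\|+1$, so that $|X|\le\Lambda$ and $\|S_{zz}\|\le\Lambda$ on $D$. Since $L_z=(S_{zz}-rI)S_z$, also $|L_z|\le2\Lambda|X|$.

For later use, the proof is given for any piecewise continuously differentiable path in $D$ with
\begin{equation}\label{eq:Perturbed}
\dot z=w+\zeta,\qquad w=X(z),\qquad |\zeta|\le2\eps|w|/\Lambda .
\end{equation}
A trajectory is the case $\zeta=0$. Equations \eqref{eq:Newton} and \eqref{eq:Friction} give
\[
|\dot z-Jz|\le1+2\eps,\qquad |\dot w-Jw|\le(1+2\eps)|w|,\qquad
\dot L\le-w^TK(z)w+4\eps|w|^2 .
\]
It is enough to prove \eqref{eq:Decrease} at $t=0$. Write $z_0=z(0)$ and $w_0=w(0)$. Because $e^{tJ}$ is orthogonal, variation of constants and Gronwall's inequality yield
\[
|z(t)-e^{tJ}z_0|\le2\eps,\qquad |w(t)-e^{tJ}w_0|\le2\eps|w_0|\qquad(0\le t\le\tau).
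\]
If $w_0=0$, the path is constant. Otherwise apply the Averaging Theorem to $z$ and $w/|w_0|$, to obtain
\begin{equation}\label{eq:Dissipation}
\avg{w^TK(z)w}\ge(\mu-100\eps)|w_0|^2 .
\end{equation}
Since $\avg{|w|^2}\le(1+2\eps)^2|w_0|^2$ and $\eps\le\mu/1000$, it follows that $\langle\dot L\rangle\le-(\mu/2)\avg{|w|^2}$. This is \eqref{eq:Decrease}.

Summing over consecutive intervals gives
\begin{equation}\label{eq:Integral}
\int_0^\infty|S_z|^2\,dt\le\frac2\mu\Bigl(\max_DL-\min_DL\Bigr).
\end{equation}
The integrand is uniformly continuous, so it tends to zero. The limit set of the path therefore consists of steady states. It is connected, so it is a single point if the steady states are isolated.

Finally let $P$ be analytic, and put $z_k=z(k\tau)$ and $w_k=w(k\tau)$. The estimates above give
\[
L(z_k)-L(z_{k+1})\ge\frac{\mu\tau}4|w_k|^2,\qquad |L_z(z_k)|\le2\Lambda|w_k|,\qquad |z_{k+1}-z_k|\le2\tau|w_k| .
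\]
Thus the decrease of $L$ is at least a fixed positive multiple of $|L_z(z_k)|\,|z_{k+1}-z_k|$, and it vanishes only if $z_{k+1}=z_k$. For an analytic function $L$, every bounded sequence with these two properties converges \cite[Theorem 3.2]{absil}. Since $w\to0$, the whole path converges.
\end{proof}

\begin{corollary}\label{cor:Gaussian}
Fix $\ell$ and $\mu$. For each $n$, let $P$ be $\ell$-regular on a ball $D$ and satisfy \eqref{eq:Condition}. Let $B$ be Gaussian with strength
\[
\beta\ \ge\ c^{-6}\,\ell\,(\ell/\mu)^6 .
\]
Then the conclusions of Theorem \ref{thm:Main} hold, with $\eps=c\mu/\ell$, with probability tending to one as $n\to\infty$.
\end{corollary}
\begin{proof}
The matrix $B$ has the law of $UB_0V^T$, where $B_0$ is Gaussian and independent of $U$ and $V$. Condition on $B_0$, which is $\eps$-spread with probability tending to one.
\end{proof}

\begin{corollary}\label{cor:Discrete}
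Under the hypotheses of Theorem \ref{thm:Main}, and with the same probability, consider the algorithm
\[
x_{k+1}=x_k-hS_x(z_k),\qquad y_{k+1}=y_k+hS_y(z_k),\qquad 0<h\le\frac{\eps\ell}{(\|B\|+\ell)^2}.
\]
Every sequence of iterates that stays in $D$ satisfies
\[
h\sum_{k\ge0}|S_z(z_k)|^2\le\frac3\mu\Bigl(\max_DL-\min_DL\Bigr).
\]
It converges to a steady state if the steady states are isolated or $P$ is analytic.
\end{corollary}
\begin{proof}
In normalized units $h\le\eps/\Lambda^2$. Interpolate the iterates linearly. During step $k$ one has $\dot z=X(z_k)$ and $|X(z)-X(z_k)|\le(\eps/\Lambda)|X(z_k)|$. Hence $|X(z)|\ge(1-\eps)|X(z_k)|$, and the path satisfies \eqref{eq:Perturbed}. The proof of Theorem \ref{thm:Main} applies, and \eqref{eq:Integral} gives the bound.
\end{proof}

If the two groups have different sizes and interact only through the coupling, the smaller group can still be averaged.

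\begin{corollary}\label{cor:Rectangular}
Let $x\in\R^m$ with $m\ge n$. Let $P=f(x)+g(y)$ satisfy (R1), and let $g_{yy}$ satisfy (R2). Let $B=B_0V^T$, where the $n$ singular values of the $m\times n$ matrix $B_0$ satisfy \eqref{eq:Spread}. Then Theorem \ref{thm:Main} holds with \eqref{eq:Condition} replaced by
\[
\lambda_{sup}(\bar g_{yy})+\mu\le r\le\lambda_{inf}(f_{xx})-\mu .
\]
\end{corollary}
\begin{proof}
By inserting a factor $U^TU$, write $B=WB'$ with $W^TW=I$ and with $B'$ square and randomly oriented. The map $(x,y)\mapsto(W^Tx,y)$ does not increase distances, and takes free orbits of $B$ to free orbits of $B'$. Apply the Averaging Theorem to the images of the paths, with base payoff $r|x|^2/2+g(y)$ on $\R^{2n}$. Its friction matrix is $\diag(0,rI-g_{yy})$.

In normalized units, write $w/|w_0|=(u,v)$ and $e^{tJ}w_0/|w_0|=(\hat u,\hat v)$. The result is $\avg{v^T(rI-g_{yy})v}\ge\mu\avg{|\hat v|^2}-100\eps$. Also $u^T(f_{xx}-rI)u\ge\mu|u|^2\ge\mu|\hat u|^2-5\eps$ at each time. So \eqref{eq:Dissipation} holds with $105$ in place of $100$, and the rest of the proof is unchanged.
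\end{proof}

\section{The case of large singular values}
The Hessian $\bar P_{xx}$ has one eigenvalue for the radial direction and another for all the tangential directions. Condition \eqref{eq:Condition} constrains both. When the coupling has no slow modes, traces are enough.

\begin{theorem}\label{thm:Trace}
Let $P$ be $\ell$-regular on $D$, and suppose that
\begin{equation}\label{eq:TraceCondition}
\frac1n\tr\bar P_{yy}+\mu\ \le\ r\ \le\ \frac1n\tr\bar P_{xx}-\mu\qquad\text{on }D
\end{equation}
for some constants $r$ and $\mu>0$. Let $B$ be randomly oriented and $\eps$-spread, with $0<\eps\le c\mu/\ell$, and let all its singular values be at least $\ell/\eps^2$. Then $D$ contains exactly one steady state $z^*$. With probability at least $1-e^{-c\eps^2n}$, every trajectory with $|z(0)|\le R/2$ stays in $D$ and satisfies
\[
|z(t)-z^*|\le2e^{-(\mu-106\eps\ell)t}\,|z(0)-z^*| .
\]
\end{theorem}

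Condition \eqref{eq:TraceCondition} holds in particular if $P$ itself satisfies the same inequalities. The rate is nearly the best possible. If $\tr P_{xx}$ and $\tr P_{yy}$ equal the constants $n(r+\mu)$ and $n(r-\mu)$, then the $2n$ eigenvalues of the Jacobian of $X$ have mean $-\mu$. In that case no coupling at all can give a rate greater than $\mu$.

\begin{proof}
Use normalized units. Steady states are the fixed points of $z\mapsto J^{-1}\eta P_z(z)$. This map is a contraction of $D$ into the ball of radius $\eps^2$. So $z^*$ exists, is unique in $D$, and has $|z^*|\le\eps^2$.

For fixed $y$, the function $\bar P$ is radial in $x$. By the divergence theorem, $x\cdot\bar P_x$ equals $|x|^2$ times the mean of $\frac1n\tr\bar P_{xx}(x',y)$ over $|x'|\le|x|$. Thus $x\cdot\bar P_x\ge(r+\mu)|x|^2$, and similarly $y\cdot\bar P_y\le(r-\mu)|y|^2$. Since $\bar P_z(0)=0$ by symmetry, every $z\in D$ satisfies
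\begin{equation}\label{eq:Radial}
\int_0^1z^T\bar K(sz)z\,ds=z^T\eta\bar P_z(z)-r\,z^T\eta z\ \ge\ \mu|z|^2 .
\end{equation}

In this proof let $w=z-z^*$ denote the displacement. Suppose that $w_0=w(0)$ has $0<|w_0|\le0.51$, and put $\hat w=e^{tJ}w_0$. While $z\in D$ one has $|\dot w-Jw|\le|w|$. It follows that on $[0,\tau]$ the trajectory stays in $D$, with $|w|\le e^\eps|w_0|$ and $|w-\hat w|\le2\eps|w_0|$. Moreover
\begin{equation}\label{eq:Distance}
\half\frac{d}{dt}|w|^2=-\int_0^1w^TK(z^*+sw)w\,ds-r\,w^T\eta w .
\end{equation}
For each $s\in[0,1]$, the path $z^*+sw$ lies in $D$ and within $2\eps$ of the free orbit $s\hat w$. By the Averaging Theorem and \eqref{eq:Radial}, the time average of the integral in \eqref{eq:Distance} is at least $(\mu-100\eps)|w_0|^2$.

A mode of $\hat w$ with frequency $\sigma$ and amplitude $\alpha$ contributes $\alpha^2\cos(2\sigma t+\phi)$ to $\hat w^T\eta\hat w$, for some phase $\phi$. The average of this term is at most $\alpha^2/(\sigma\tau)\le\eps\alpha^2$ in absolute value. Replacing $\hat w$ by $w$ changes the sum by at most $5\eps|w_0|^2$. Hence $|\langle w^T\eta w\rangle|\le6\eps|w_0|^2$.

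With $\nu=\mu-106\eps$, it follows that $|w(\tau)|^2\le(1-2\nu\tau)|w_0|^2\le e^{-2\nu\tau}|w_0|^2$. Iterate this estimate. Times between multiples of $\tau$ cost a factor of at most $e^{2\eps}\le2$.
\end{proof}

\section{Boundedness of trajectories}
The coupling drops out of the equation $\half\frac{d}{dt}|z|^2=-x\cdot P_x+y\cdot P_y$. Suppose that
\begin{equation}\label{eq:Confining}
x\cdot P_x-y\cdot P_y>0\qquad\text{whenever }|z|\ge R .
\end{equation}
The left side has a positive minimum on each shell $R\le|z|\le R'$. Every trajectory therefore enters $D$ in finite time and remains there, whatever $B$ may be. Under \eqref{eq:Confining}, the convergence statements of Theorem \ref{thm:Main} and Corollary \ref{cor:Gaussian} apply to all initial conditions in $\R^{2n}$.

\section{Two examples}\label{sec:Examples}
The first example is the quadratic base payoff $P=\half x^TMx+\half y^TNy$. Its rotational average is $(\tr M\,|x|^2+\tr N\,|y|^2)/(2n)$, so both \eqref{eq:Condition} and \eqref{eq:TraceCondition} amount to $\tr N<\tr M$. This inequality is also necessary for the origin to be asymptotically stable.

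For instance, let $n$ be divisible by $4$, and let $M$ and $N$ be diagonal with their first $3n/4$ entries equal to $-1$. Let the remaining entries be $7$ for $M$ and $1$ for $N$. Both Hessians are indefinite everywhere, but their mean eigenvalues are $1$ and $-1/2$. By Theorem \ref{thm:Trace}, a strong, evenly spaced, randomly oriented coupling makes all trajectories converge, with high probability for large $n$.

This payoff also shows why both hypotheses on $B$ are present. If $B$ is diagonal with first entry greater than one, the pair $(x_1,y_1)$ follows the periodic dynamics of \eqref{eq:Center}, however widely the singular values are spread. If instead $B=\sigma W$ with $W$ orthogonal and $\sigma>1$, counting dimensions gives a unit vector $v$ with $Nv=-v$ and $MWv=-Wv$. The plane spanned by $(Wv,0)$ and $(0,v)$ is invariant and carries the same periodic dynamics, whatever the orientation $W$.

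The second example is a heterogeneous population,
\[
P=\sum_iF_i(x_i)+\sum_jG_j(y_j).
\]
Suppose that $|F_i'(0)|$, $|F_i''|$, and $|F_i'''|$ are at most $A$, and likewise for $G_j$. Take $R=\rho\sqrt n$ with $\rho\ge1$. The function $u^TP_{xx}u$ has Lipschitz constant at most $A(\sum_iu_i^4)^{1/2}$. For a uniform unit vector $\E\sum_iu_i^4=3/(n+2)$, so this constant is at most $A\sqrt{6/n}$ for half of the directions. Also $|P_z|\le A\sqrt{2n}+AR$. Hence $P$ is $3A\rho$-regular in every dimension.

Let $F=\frac1n\sum_iF_i$ and $G=\frac1n\sum_jG_j$. The rows of $U$ all have the same distribution, so
\[
u^T\bar P_{xx}u=n\,\E\bigl[F''((Ux)_1)\,(Uu)_1^2\bigr]\ge(\inf F'')\,|u|^2 ,
\]
and similarly $\lambda_{sup}(\bar P_{yy})\le\sup G''$. Condition \eqref{eq:Condition} therefore follows from $\sup G''<\inf F''$. This is Seung's condition for a single pair of variables, applied to the population averages.

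A specific case is the neural network
\begin{equation}\label{eq:Network}
\dot x_i=-x_i+a_i\tanh x_i-(By)_i,\qquad
\dot y_j=-y_j+b_j\tanh y_j+(B^Tx)_j ,
\end{equation}
with gains $0\le a_i,b_j\le A$, where $A\ge1$. Seung's theorem requires $\max a_i+\max b_j<2$. As soon as one gain in each population exceeds $1$, the payoff is neither convex in $x$ nor concave in $y$. Let $\bar a$ and $\bar b$ denote the mean gains.

\begin{corollary}\label{cor:Network}
Fix $A$, $\bar a$, and $\bar b$. There is a number $\beta_0$, depending only on these, such that the following hold for each fixed $\beta\ge\beta_0$.
\begin{enumerate}
\item Suppose that $\bar a+\bar b<2$. Let $B$ have strength $\beta$, and be either Gaussian, or evenly spaced and randomly oriented. With probability tending to one as $n\to\infty$, every trajectory of \eqref{eq:Network} converges to a steady state.
\item If in addition $\bar a>1$ and $B$ is Gaussian, then with probability tending to one there are at least three steady states.
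\item Suppose that $\bar a+\bar b>2$. Let $B$ be evenly spaced with strength $\beta$ and any orientation. Then all trajectories are bounded, and the initial conditions of convergent trajectories form a set of measure zero.
\end{enumerate}
\end{corollary}

Thus the threshold $\bar a+\bar b=2$ is exact for strong evenly spaced couplings. Part 2 shows that Theorem \ref{thm:Main}, like Seung's theorem, allows multiple steady states.

\begin{proof}
Here $F_i(x)=x^2/2-a_i\log\cosh x$ and $G_j(y)=-y^2/2+b_j\log\cosh y$. These are analytic and obey the derivative bounds above. The left side of \eqref{eq:Confining} is at least $|z|^2-A\sqrt{2n}\,|z|$, so that condition holds with $R=2A\sqrt n$. Since $\inf F''=1-\bar a$ and $\sup G''=\bar b-1$, condition \eqref{eq:Condition} holds in part 1 with
\[
r=(\bar b-\bar a)/2,\qquad \mu=1-(\bar a+\bar b)/2 .
\]
Part 1 follows from Theorem \ref{thm:Main} and Corollary \ref{cor:Gaussian}, with $\ell=6A^2$.

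For part 2, put $\lambda=1-\bar a$, so that $r<\lambda<0$. All Hessians below are taken at the origin. Let $u$ be a unit left singular vector of $B$ for its smallest singular value. By the quarter-circle law, $|B^Tu|\to0$ in probability. Put $p=(P_{xx}-\lambda I)u$, so that $|p|\le A$. Since $u$ is uniform and $P_{xx}-\lambda I$ has trace zero, $u\cdot p\to0$ in probability.

Let $\Pi$ project onto the left singular vectors with singular values at most $\sqrt\beta$. Given $u$ and the singular values, its range is spanned by $u$ and a uniformly random subspace of $u^\perp$. The relative dimension of this subspace is at most $(2/\pi)\beta^{-1/2}+o(1)$. Hence $|\Pi p|\le A\beta^{-1/4}$ with probability tending to one. Choose $v$ with $Bv=-(I-\Pi)p$ and $|v|\le A\beta^{-1/2}$. Then
\[
(S_{zz}-\lambda I)\begin{pmatrix}u\\v\end{pmatrix}
=\begin{pmatrix}\Pi p\\B^Tu+(P_{yy}-\lambda I)v\end{pmatrix}
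\]
has norm at most $3A^2\beta^{-1/4}$ with probability tending to one. For large $\beta_0$, the symmetric matrix $S_{zz}$ therefore has an eigenvalue in $(r,0)$. The expansion
\[
L(z)=\half z^T(S_{zz}^2-rS_{zz})z+o(|z|^2)
\]
shows that $L$ takes negative values near the origin. By \eqref{eq:Decrease}, a trajectory starting at such a point converges to a steady state with $L<0$. This state, its negative, and the origin are distinct steady states.

For part 3, take $\beta_0>A$. Since $|P_z|\le A|z|$, the origin is the only steady state. The divergence of $X$ there is $n(\bar a+\bar b-2)>0$, so the flow expands volume at a uniform rate in a small ball. The points that stay in this ball forever form a null set. Every convergent trajectory lies in that null set at some integer time, and the claim follows.
\end{proof}

\section{Proving the Averaging Theorem}\label{sec:Proof}
Normalized units are used throughout. The only outside tool is concentration of measure on the rotation group \cite[Theorem 5.17]{meckes}. Let $\|\cdot\|_F$ denote the Frobenius norm. If $Q=\diag(Q_1,Q_2)$ is Haar distributed on $SO(k)\times SO(k)$, and $\psi$ is $\kappa$-Lipschitz for this norm, then
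\begin{equation}\label{eq:Concentration}
\Pr\bigl(|\psi(Q)-\E\psi|\ge s\bigr)\le2\exp\Bigl(-\frac{(k-2)s^2}{24\kappa^2}\Bigr).
\end{equation}

Let $B_0=\sum_j\sigma_ju_jv_j^T$ be a singular value decomposition, and let $J_0$ be the magnetic matrix of $B_0$. Then $J=OJ_0O^T$. The flow $e^{tJ_0}$ rotates the plane spanned by $(u_j,0)$ and $(0,v_j)$ with frequency $\sigma_j$. Define the $k$th {\em band} as the sum of the planes with $k/\tau\le\sigma_j<(k+1)/\tau$, and write $z^{(k)}$ for the component of $z$ in it. The bands are orthogonal and invariant under the flow. By \eqref{eq:Spread}, each contains at most $\eps^5n$ planes.

The first lemma says that an orbit with little weight in each band cannot dwell near any fixed direction. It is a form of the classical large sieve inequality.

\begin{lemma}\label{lem:Sieve}
For every matrix $M$ with $2n$ columns and every $z\in\R^{2n}$,
\[
\avg{|Me^{tJ_0}z|^2}\le21\,\|M\|_F^2\,\max_k|z^{(k)}|^2 .
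\]
\end{lemma}
\begin{proof}
It is enough to treat a single row $a^T$ of $M$. Write
\[
a^Te^{tJ_0}z=\operatorname{Re}\sum_j\gamma_je^{i\sigma_jt},
\]
where $|\gamma_j|$ is the product of the lengths of the components of $a$ and $z$ in the $j$th plane. Let $\Gamma_k$ be the sum of $|\gamma_j|$ over band $k$. By the Cauchy-Schwarz inequality, $\Gamma_k\le|a^{(k)}||z^{(k)}|$.

The function $\chi(t)=\bigl(\frac{2\tau}{t}\sin\frac{t}{2\tau}\bigr)^2$ is nonnegative and exceeds $0.9$ on $[0,\tau]$. Its Fourier transform is $\int\chi(t)e^{i\omega t}dt=2\pi\tau\max(1-\tau|\omega|,0)$, which vanishes at $\omega=\sigma_j-\sigma_{j'}$ unless the two bands are equal or adjacent. Hence
\[
\avg{(a^Te^{tJ_0}z)^2}\le\frac1{0.9\,\tau}\int_{\R}\chi(t)\Bigl|\sum_j\gamma_je^{i\sigma_jt}\Bigr|^2dt
\le7\sum_{|k-k'|\le1}\Gamma_k\Gamma_{k'}\le21\sum_k\Gamma_k^2 .
\]
The last sum is at most $|a|^2\max_k|z^{(k)}|^2$.
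\end{proof}

The second lemma is the central step. Write $\xi=(z,w)\in\R^{4n}$, and let matrices act on $z$ and $w$ separately. Put $\Omega=\{|z|\le1,\ |w|\le1\}$.

\begin{lemma}\label{lem:Equidistribution}
Let $\Phi$ be a $1$-Lipschitz function on $\R^{4n}$, and put $\bar\Phi(\xi)=\E\,\Phi(O\xi)$. Let $B$ be randomly oriented and $\eps$-spread, with $\eps\le c$. With probability at least $1-e^{-c\eps^2n}$,
\[
\bigl|\avg{\Phi(e^{tJ}\xi)-\bar\Phi(e^{tJ}\xi)}\bigr|\le6\eps\qquad\text{for all }\xi\in\Omega .
\]
\end{lemma}

A direct union bound fails. A net of $\Omega$ has about $\eps^{-4n}$ points, while \eqref{eq:Concentration} gives only an exponent of order $\eps^2n$. The remedy is to split each orbit into heavy and light bands. The heavy bands span a subspace of small dimension, which can be handled as in Milman's proof of Dvoretzky's theorem \cite{milman}. The light bands have almost full dimension, but by Lemma \ref{lem:Sieve} their time averages are much more strongly concentrated.

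\begin{proof}
Put $\xi(t)=e^{tJ_0}\xi$. Since $e^{tJ}O\xi=O\xi(t)$, and both $\Omega$ and $\bar\Phi$ are invariant under $O$, it suffices to bound
\begin{equation}\label{eq:Target}
\bigl|\avg{\Phi(O\xi(t))-\bar\Phi(\xi(t))}\bigr|
\end{equation}
uniformly on $\Omega$. By the usual volume argument, the intersection of $\Omega$ with a subspace of dimension $k$ has an $\eps$-net of at most $(4/\eps)^k$ points.

Let $\theta=\eps^{5/2}$. Call a set $H$ of nonzero bands {\em small} if it has at most $2/\theta$ members. There are at most $(n+1)^{2/\theta}$ small sets. A small set contains $d\le2\theta n$ planes. Let $\mathcal G_H$ be the subgroup of $SO(n)\times SO(n)$ that fixes these planes pointwise. It is isometric to $SO(n-d)\times SO(n-d)$, and $n-d-2\ge n/2$. Define the partial average
\[
\Phi_H(O,\xi)=\E_Q\,\Phi(OQ\xi),\qquad Q\text{ Haar distributed on }\mathcal G_H .
\]

{\em Step 1: the partial average is close to the full average.} Fix a small set $H$. The functions $\Phi_H(O,\cdot)$ and $\bar\Phi$ are $1$-Lipschitz and invariant under $\mathcal G_H$. A point $\xi$ consists of two vectors in $x$-space and two in $y$-space. An element of $\mathcal G_H$ moves their components outside $H$ into a fixed two-dimensional subspace of $x$-space and a fixed two-dimensional subspace of $y$-space. So it is enough to compare the two functions on the intersection of $\Omega$ with a fixed subspace of dimension $4(d+2)$. Take an $\eps$-net there.

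For each point $\xi$ of the net, $O\mapsto\Phi_H(O,\xi)$ is $\sqrt2$-Lipschitz and has mean $\bar\Phi(\xi)$. Apply \eqref{eq:Concentration} with $s=\eps$, and sum over the nets of all small sets. It follows that
\begin{equation}\label{eq:Heavy}
|\Phi_H(O,\xi)-\bar\Phi(\xi)|\le3\eps\qquad\text{for all small $H$ and all $\xi\in\Omega$},
\end{equation}
except with probability at most
\[
2(n+1)^{2/\theta}(4/\eps)^{8\theta n+8}\exp\bigl(-(n-2)\eps^2/48\bigr).
\]
Since $n\ge\eps^{-5}$, the logarithm of the factor before the exponential is at most an absolute constant times $n\eps^{5/2}\log(1/\eps)$. For small enough $c$, the probability is therefore at most $e^{-\eps^2n/100}$.

{\em Step 2: the time average is close to the partial average.} Take an $\eps$-net of all of $\Omega$, and fix a point $\xi=(z,w)$ in it. Let $H$ be its set of {\em heavy} bands, those with $|z^{(k)}|^2+|w^{(k)}|^2>\theta$. This set is small, because $|\xi|^2\le2$. For fixed $O$, consider the function
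\[
\psi(Q)=\avg{\Phi(OQ\xi(t))},\qquad Q\in\mathcal G_H ,
\]
whose mean is $\avg{\Phi_H(O,\xi(t))}$. For $Q,Q'\in\mathcal G_H$, the matrix $Q-Q'$ annihilates the heavy bands. Applying Lemma \ref{lem:Sieve} to the remaining parts of $z$ and $w$ gives
\[
|\psi(Q)-\psi(Q')|\le\avg{|(Q-Q')\xi(t)|^2}^{1/2}\le\sqrt{42\theta}\,\|Q-Q'\|_F .
\]
By \eqref{eq:Concentration}, $\psi(Q)$ is within $\eps$ of its mean except with probability $2\exp(-n\eps^{-1/2}/2016)$.

Now let $O$ be random and independent of $Q$. The product $OQ$ has the same law as $O$, and $\Phi_H(OQ,\cdot)=\Phi_H(O,\cdot)$. The same probability bound therefore applies to the failure of
\begin{equation}\label{eq:Light}
\bigl|\avg{\Phi(O\xi(t))-\Phi_H(O,\xi(t))}\bigr|\le\eps .
\end{equation}
Summed over the net, this probability is at most
\[
2(4/\eps)^{4n}\exp\bigl(-n\eps^{-1/2}/2016\bigr)\le e^{-n}
\]
for small enough $c$.

The two failure probabilities add up to at most $e^{-c\eps^2n}$. Outside these events, apply \eqref{eq:Heavy} at each point $\xi(t)$ and combine it with \eqref{eq:Light}. This bounds \eqref{eq:Target} by $4\eps$ on the net. The flow is an isometry, so \eqref{eq:Target} is $2$-Lipschitz in $\xi$. It is therefore at most $6\eps$ on $\Omega$.
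\end{proof}

The dissipation need not have a small Lipschitz constant, because (R2) covers only half of the directions. It will be replaced by a Lipschitz lower bound with almost the same rotational average.

\begin{proof}[Proof of the Averaging Theorem]
Let $q(z,w)=w^TK(z)w$ for $|z|\le1$ and $|w|\le2$. Since $\|K\|\le2$, this function is $8$-Lipschitz in $w$. Call $w=(u,v)$ {\em good} if $|w|\le1$, and $u$ and $v$ are multiples of unit vectors that have the property in (R2) for $P_{xx}$ and $P_{yy}$ respectively. The good vectors form a closed set. For good $w$, the function $q(\cdot,w)$ is $1$-Lipschitz.

Let $\delta(w)$ be the distance from $w$ to the good vectors. For a fixed unit vector $u$, the distance from $Uu$ to the unit vectors in (R2) is $1$-Lipschitz in $U$, and vanishes with probability at least one half. By \eqref{eq:Concentration}, its mean is at most $6/\sqrt{n-2}$. The same holds for $V$. Hence, for $|w|\le1$,
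\[
\E\,\delta(Ow)\le12/\sqrt{n-2}\le\eps .
\]

Define a $9$-Lipschitz function on $\R^{4n}$ by
\[
\Phi(z,w)=\min_{|z'|\le1,\ |w'|\le2}\bigl\{q(z',w')+9\,|(z,w)-(z',w')|\bigr\}.
\]
Let $(z,w)\in\Omega$, and let $\tilde w$ be a good vector nearest to $w$. Passing from $(z',w')$ to $(z',\tilde w)$, then to $(z,\tilde w)$, and then to $(z,w)$ gives
\[
q(z',w')\ge q(z,w)-|z-z'|-8|w-w'|-16\,\delta(w).
\]
Since $\sqrt{1+8^2}<9$, it follows that $\Phi\ge q-16\delta$ on $\Omega$. Averaging over rotations and using \eqref{eq:Kbar},
\[
\bar\Phi(z,w)\ge w^T\bar K(z)w-16\eps\qquad\text{on }\Omega .
\]

Assume the event of Lemma \ref{lem:Equidistribution} for the function $\Phi/9$, and take paths as in the statement of the theorem. The pair $(z,w)$ is within $2\sqrt2\,\eps$ of $(\hat z,\hat w)$, so the definition of $\Phi$ gives $q(z,w)\ge\Phi(\hat z,\hat w)-26\eps$. Therefore
\[
\avg{q(z,w)}\ge\avg{\Phi(\hat z,\hat w)}-26\eps
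\ge\avg{\bar\Phi(\hat z,\hat w)}-80\eps
\ge\avg{\hat w^T\bar K(\hat z)\hat w}-96\eps ,
\]
which implies \eqref{eq:Averaging}.
\end{proof}

\section{Discussion}
In Seung's analysis the magnetic force could be ignored, because it does no work. Here it is the reason for convergence. It still dissipates nothing, but it prevents any trajectory from staying where the friction is negative. The energy \eqref{eq:Energy} may rise for a moment, yet it falls over every interval of length $\tau$ unless the system is at rest. This is why neither player needs to face a convex problem.

The limits are stationary points of the payoff, and need not be minimax equilibria. In the quadratic example the origin attracts every trajectory, although neither player is even locally optimal there.

The required coupling strength is independent of the dimension and polynomial in $\ell/\mu$. The absolute constants in the proof are far too conservative for numerical use, and the exponent $6$ in Corollary \ref{cor:Gaussian} is not claimed to be optimal. Finding the true threshold remains an open problem. So does the extension to couplings that are not rotation invariant, such as sparse matrices or matrices with entries of one sign.

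Finally, when the groups have different sizes, only the smaller one has been averaged. The larger group then has a subspace that the magnetic force does not stir, and a trajectory may come to rest there at an exceptional position. It would be interesting to know what replaces the rotational average in that case.

\end{document}
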